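# QUADRATIC CONVERGENCE OF GAUSS-SEIDEL TECHNIQUES ON SPARSE SPATIAL PRICE EQUILIBRIUM NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gauss-Seidel techniques with Newton steps are known to converge linearly on spatial price equilibrium problems. We study when they can do better, for smooth problems with strict complementarity and a connected trade network, without assuming unique flows. Decomposition by origin is never superlinear if there are at least two origins. O-D pair decomposition can be quadratic, and on $n$ nodes this requires at least $2n-4$ active routes. For every even $n\ge 262$ we construct quadratically convergent examples with $2n+1984$ routes. They have constant transportation costs and specially chosen slopes and route order. If the supply and demand slopes differ by a factor of at most $\kappa$, the least number of routes in an example with at least $n$ nodes is $\Theta(n+n\ln n/\ln 2\kappa)$. The construction also gives, for suitable node weights and every $n\ge4$, exact consensus in $2n-1$ pairwise averagings. Equal weights are known to require $\frac12 n\log_2 n$.

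## RÉSUMÉ

Nous étudions la convergence superlinéaire des méthodes de Gauss-Seidel-Newton pour l'équilibre spatial, avec données régulières, complémentarité stricte et réseau connexe. Elle est impossible pour la décomposition par origine dès qu'il y a deux origines. La décomposition par paires O-D peut converger quadratiquement pour des coûts constants, des pentes et un ordre bien choisis. Il faut alors au moins $2n-4$ routes pour $n$ nœuds, et $2n+1984$ suffisent si $n\ge262$ est pair. Nous déterminons aussi l'ordre de grandeur du nombre de routes nécessaire lorsque le rapport des pentes est borné.

## 1. INTRODUCTION

Crouzeix and Ferland [2] analysed the local behavior of Gauss-Seidel techniques that take one Newton step for each O-D pair, or for each block of pairs. Assuming a unique solution, they concluded that these techniques do not inherit the quadratic convergence of Newton's method. Our purpose is to determine how far this conclusion extends when the equilibrium flows need not be unique.

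The problem has $m$ supply nodes $i$ and $\ell$ demand nodes $j$, and we put $n=m+\ell$. Flows $t_{ij}\ge0$ determine the supplies $d_i=\sum_j t_{ij}$ and the demands $b_j=\sum_i t_{ij}$. The supply prices $S_i$ and the transportation costs $c_{ij}$ are continuous and nondecreasing. The demand prices $I_j$ are continuous and nonincreasing. The equilibria are the solutions of

$$\min_{t\ge0}\ f(t)=\sum_i\int_0^{d_i}S_i+\sum_{i,j}\int_0^{t_{ij}}c_{ij}-\sum_j\int_0^{b_j}I_j . \tag{1.1}$$

Fix an equilibrium $t^*$, and call $(i,j)$ a *route* if $t^*_{ij}>0$. Let $q$ be the number of routes. Let $\kappa$ be the ratio of the largest to the smallest of the slopes $S_i'(d_i^*)$ and $-I_j'(b_j^*)$. Assuming smoothness, nonzero slopes, strict complementarity and connectedness, we obtain the following results.

i) Decomposition by origin is not superlinear, over any fixed number of sweeps, if $m\ge2$.

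ii) If O-D pair decomposition is quadratic, then $q\ge2n-4$. For every even $n\ge262$, there are problems with $q=2n+1984$ on which it is quadratic for a suitable order of the routes.

iii) Among problems with at least $n$ nodes and slope ratio at most $\kappa$, the least $q$ allowing quadratic convergence is $\Theta(n+n\ln n/\ln2\kappa)$.

The examples have constant transportation costs and tuned slopes. They show what the method can achieve, and no claim is made about typical data.

Luo and Tseng [7] showed that coordinate descent converges at least linearly on a class of problems with nonunique solutions. The work closest to ours concerns exact consensus by repeated averaging of pairs of values. With equal weights, Shi, Li, Johansson and Johansson [9] proved that this is possible only when $n$ is a power of two, and that the least number of steps is then $\frac12n\log_2n$. Averaging over larger groups is studied in [5]. We show that unequal weights remove both the restriction on $n$ and the logarithmic factor.

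Section 2 reduces the question to weighted averaging and derives the lower bounds. Section 3 treats block decomposition. The sparse examples are built in Section 4, and the effect of the slope ratio is determined in Section 5.

## 2. O-D PAIR DECOMPOSITION

A *sweep* of this technique visits each pair $e=(i,j)$ once, in a fixed order, and performs

$$t_e\leftarrow\max\{0,\ t_e-\nabla_ef(t)/\nabla_{ee}f(t)\}. \tag{2.1}$$

Let $V$ be the set of nodes and $E$ the set of routes. The following hypotheses hold throughout.

$H_1$ : $S_i$, $I_j$ and $c_{ij}$ are twice continuously differentiable near the equilibrium, and $S_i'(d_i^*)>0>I_j'(b_j^*)$.

$H_2$ : (strict complementarity) $\nabla_ef(t^*)>0$ for $e\notin E$.

$H_3$ : the graph $(V,E)$ is connected, and $n\ge4$.

By $H_2$, a sweep started near $t^*$ sets the flows outside $E$ to zero and keeps the others positive. Hence we restrict $f$ to $\mathbb R^E$ and regard a sweep as a map $\Phi$ defined near $t^*$ in that space.

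Give the nodes the *weights* $w_i=1/S_i'(d_i^*)$ and $w_j=-1/I_j'(b_j^*)$, and write $c'_e=c'_e(t_e^*)$. For $x\in\mathbb R^E$, define the linearized price changes

$$y_i=\frac1{w_i}\sum_jx_{ij},\qquad y_j=-\frac1{w_j}\sum_ix_{ij}. \tag{2.2}$$

The Hessian $R=\nabla^2f(t^*)$ satisfies

$$(Rx)_{ij}=y_i-y_j+c'_{ij}x_{ij},\qquad x^TRx=\sum_{v\in V}w_vy_v^2+\sum_{e\in E}c'_ex_e^2. \tag{2.3}$$

Let $Z=\{x:y=0\}$, so that $\ker R\subseteq Z$. By $H_3$, the image of $x\mapsto y$ is the hyperplane $\sum w_vy_v=0$, and $\dim Z=q-n+1$.

Write $R=D-L-L^T$ with $D$ diagonal and $L$ strictly lower triangular. As in [2], differentiating the successive steps gives

$$\Phi'(t^*)=G=(D-L)^{-1}L^T. \tag{2.4}$$

This computation requires only that $D$ be invertible.

Let $\delta(t)$ be the distance from $t$ to the set of equilibria in $\mathbb R^E$. We call the technique *superlinear in $r$ sweeps* if $\delta(\Phi^r(t))=o(\delta(t))$ as $t\to t^*$. We call it *quadratic* if $\delta(\Phi(t))=O(\delta(t)^2)$.

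Equilibria near $t^*$ are zeros of $\nabla f$, so $\|\nabla f(t)\|=O(\delta(t))$. Superlinearity in $r$ sweeps therefore gives $\nabla f(\Phi^r(t))=o(\|t-t^*\|)$, that is,

$$RG^r=0. \tag{2.5}$$

If the equilibrium is unique, it even gives $G^r=0$, whence $1=\det(I-G)=\det R/\det D$. The positive semidefinite matrix $D^{-1/2}RD^{-1/2}$ then has determinant $1$ and trace $q$, so it is the identity. This contradicts $H_3$, in agreement with [2]. Nonuniqueness is thus necessary for any improvement.

Now suppose only that $RG=0$. We shall show that $c'_e=0$ on every route. Indeed, if $c'_e>0$, then by (2.3) the unit vector $\mathbf 1_e$ is orthogonal to $\ker R$. Hence $Rx=\mathbf 1_e$ for some $x$. In the linear sweep started at $x$, the steps preceding $e$ change nothing, so $(Gx)_e=x_e-1/R_{ee}$. This number is zero because $Gx\in\ker R$. For $x'=x-\mathbf 1_e/R_{ee}$ we then have
$$x'^TRx'=x_e-1/R_{ee}=0.$$
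Thus $Rx'=0$ and $R\mathbf 1_e=R_{ee}\mathbf 1_e$. This says that no other route meets $e$, contrary to $H_3$.

When all $c'_e$ vanish, the linear step on $(i,j)$ makes $y_i$ and $y_j$ equal and preserves $w_iy_i+w_jy_j$. This connection between relaxation and weighted averaging is known (see [6]), and it leads to the following terms.

On a finite set with positive weights, the *step* $(u,v)$ is the operation

$$y_u,\ y_v\ \leftarrow\ \frac{w_uy_u+w_vy_v}{w_u+w_v}. \tag{2.6}$$

A *schedule* is a finite sequence of steps. It is *exact* if it takes every vector to a constant vector. It is *admissible* if its pairs are distinct and form a bipartite graph. The *mass* of a set of nodes is the sum of $w_vy_v$ over the set. Steps preserve the total mass and fix the constant vectors. Hence a schedule is exact if and only if it annihilates every vector of total mass zero. By (2.3), when all $c'_e$ vanish, $RG=0$ means precisely that the ordered routes form an exact schedule.

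Conversely, suppose that this schedule is exact and that the transportation costs are constant. Then $\ker R=Z$, and $\nabla f$ is invariant under translation by $Z$. Write $t=t^*+z+u$ with $z\in Z$ and $u\perp Z$. Since $\nabla f(t)=Ru+O(\|u\|^2)$, the equilibria near $t^*$ are the points with $u=0$, and $\delta(t)=\|u\|$.

In (2.1), the numerator is of class $C^2$ and vanishes at $t^*$, and the denominator is positive and of class $C^1$. Hence
$$\Phi(t)=z+\Phi(t^*+u)=t^*+z+Gu+O(\|u\|^2).$$
As $Gu\in Z$, we obtain $\delta(\Phi(t))=O(\delta(t)^2)$ and $\|\Phi(t)-t\|=O(\delta(t))$. Iterates started close enough to $t^*$ therefore remain close and converge to an equilibrium $\bar t$, with $\delta(t^k)\le\|t^k-\bar t\|=O(\delta(t^k))$. Consequently

$$\|t^{k+1}-\bar t\|=O(\|t^k-\bar t\|^2). \tag{2.7}$$

Every admissible exact schedule on at least four nodes arises in this way. Its graph is connected, and we take its two sides as the supply and demand nodes. Put $t_e^*=1$ and $c_e\equiv1$ on its pairs, and $t_e^*=0$ and $c_e\equiv2$ elsewhere. Then choose any monotone $C^2$ functions with the required slopes and with $S_i(d_i^*)=1$ and $I_j(b_j^*)=2$.

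It remains to bound the length $q$ of an exact schedule. Baker and Shostak [1] proved that $n\ge4$ persons, each holding one item of information, need $2n-4$ two-party calls before everyone knows every item. In an exact schedule every final value depends on every initial value, so $q\ge2n-4$.

A second bound follows by putting weights into the argument of [9]. The matrices of the steps are nonnegative, so each diagonal entry of their product is at least the product of their corresponding diagonal entries:
$$\frac{w_v}{\sum_u w_u}\ \ge\prod_{\text{steps }(u,v)\text{ at }v}\frac{w_v}{w_u+w_v}.$$
Multiply over $v$. The left side is at most $n^{-n}$. On the right, each step contributes $w_uw_v/(w_u+w_v)^2\ge\kappa/(1+\kappa)^2$. We have proved the following.

**Theorem 1.** *Assume $H_1$–$H_3$. If O-D pair decomposition is superlinear in one sweep, then all $c'_e$ vanish, the ordered routes form an exact schedule, and*

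$$q\ \ge\ \max\left\{2n-4,\ \frac{n\ln n}{\ln(\kappa+2+1/\kappa)}\right\}. \tag{2.8}$$

*Conversely, if the costs are constant and the schedule is exact, the technique is quadratic and (2.7) holds.*

## 3. BLOCK DECOMPOSITION

The natural blocks consist of the routes at one origin or at one destination [4, 8]. Near $t^*$, the block technique of [2] takes a Newton step in each block in turn. Consider blocks by origin, numbered in the order of treatment.

Now $D$ is the block diagonal part of $R$. It is positive definite, since the routes of a block have distinct destinations. Relations (2.4) and (2.5) remain valid, with

$$(L^Tx)_{ij}=-\frac1{w_j}\sum_{i'>i}x_{i'j}, \tag{3.1}$$

$$((D-L)x)_{ij}=\frac1{w_i}\sum_{j'}x_{ij'}+\frac1{w_j}\sum_{i'\le i}x_{i'j}+c'_{ij}x_{ij}. \tag{3.2}$$

Each destination has a first and a last route, which may coincide. By (3.1), $\ker G$ consists of the vectors supported on first routes, so $G$ has rank $q-\ell$.

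We shall show that $\ker G\cap\operatorname{Im}G=\{0\}$. Indeed, suppose that $x\ne0$ lies in both spaces. Then $x$ is supported on first routes, and $(D-L)x\in\operatorname{Im}L^T$ vanishes on last routes. Let $i$ be the largest origin at which $x$ has a nonzero component, and consider any $j$ with $x_{ij}\neq0$.

If the last route at $j$ came from an origin larger than $i$, then (3.2) on that route would equal $x_{ij}/w_j\ne0$. Hence $(i,j)$ is itself last, and
$$\frac1{w_i}\sum_{j'}x_{ij'}+\Big(\frac1{w_j}+c'_{ij}\Big)x_{ij}=0.$$
Multiplying by $x_{ij}$ and summing over these $j$ makes a positive quantity equal to zero, a contradiction.

It follows that $G^r$ has rank $q-\ell$ for every $r\ge1$. Since $\dim\ker R\le q-n+1$, the rank of $RG^r$ is at least $m-1$. Comparing with (2.5), and exchanging the roles of the two sides, we obtain the result.

**Theorem 2.** *Assume $H_1$–$H_3$. If $m\ge2$, decomposition by origin is not superlinear in any number of sweeps, whatever the order of the blocks. The same holds for decomposition by destination if $\ell\ge2$.*

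## 4. SPARSE NETWORKS

We shall use the *cube schedule*, a weighted form of dimension exchange [3, 9]. Suppose that the weights on $\{0,1\}^\nu$ are products of one factor for each coordinate. Average along all edges in the first direction, then in the second, and so on. Each round removes the dependence on one coordinate and creates no new dependence. The schedule is therefore exact. It is admissible and has $\nu2^{\nu-1}$ steps.

To avoid the logarithmic cost of the cube, one node will collect the masses along a chain and another will return them with the opposite sign. The pattern of calls, two stars between two matchings, is related to the gossip schemes of West [10]. The difficulty is to find weights for which the values cancel exactly.

Let $1<W_0<W_1<\dots<W_N<\Lambda$ satisfy

$$\frac1{W_{j-1}}+\frac1{\Lambda-W_j}=1,\qquad1\le j\le N, \tag{4.1}$$

and put $\varepsilon_j=W_j-W_{j-1}$. The *chain* has nodes $h,p,\alpha_1,\beta_1,\dots,\alpha_N,\beta_N$, with weights

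$$w(h)=1,\quad w(p)=W_0-1,\quad w(\alpha_j)=\frac{\varepsilon_j}{W_{j-1}},\quad w(\beta_j)=\frac{\varepsilon_j}{\Lambda-W_j}. \tag{4.2}$$

By (4.1), $w(\alpha_j)+w(\beta_j)=\varepsilon_j$. Thus the set $\{h,p,\alpha_1,\beta_1,\dots,\alpha_j,\beta_j\}$ has weight $W_j$. Let $M_j$ be its initial mass.

The *forward pass* consists of $(h,p)$, followed by $(\alpha_j,\beta_j),(h,\alpha_j)$ for $j=1,\dots,N$. It has $2N+1$ steps. It leaves the value $(M_j-M_{j-1})/\varepsilon_j$ at $\beta_j$. By induction, the step $(h,\alpha_j)$ produces the value

$$\frac{M_{j-1}/W_{j-1}+(M_j-M_{j-1})/W_{j-1}}{1+\varepsilon_j/W_{j-1}}=\frac{M_j}{W_j}. \tag{4.3}$$

Suppose that a node $g$ of weight $1$, either $h$ or a node outside the chain, now holds

$$y_g=-\frac{M_N}{\Lambda-W_N}. \tag{4.4}$$

The *backward pass* consists of $(g,\beta_j)$ for $j=N,\dots,1$, followed by $(\alpha_j,\beta_{j+1})$ for $1\le j<N$. It has $2N-1$ steps. By descending induction, the step $(g,\beta_j)$ produces the value

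$$\frac{-M_j/(\Lambda-W_j)+(M_j-M_{j-1})/(\Lambda-W_j)}{1+\varepsilon_j/(\Lambda-W_j)}=-\frac{M_{j-1}}{\Lambda-W_{j-1}}. \tag{4.5}$$

By (4.3) and (4.5), the mass of $\{\alpha_j,\beta_{j+1}\}$ is then

$$M_j\left(\frac1{W_{j-1}}-\frac1{W_j}\right)-M_j\left(\frac1{\Lambda-W_{j+1}}-\frac1{\Lambda-W_j}\right)=0, \tag{4.6}$$

where (4.1) is used for $j$ and $j+1$. Hence, after both passes, every node of the chain holds zero except possibly $h,p,\beta_1,\alpha_N$. Moreover, $g$ and $\beta_1$ hold the same value.

We first complete the schedule without requiring admissibility. For $\xi>0$, take

$$\Lambda=4+\xi,\qquad W_j=2+\theta_j,\qquad\theta_0=0,\qquad\theta_j=\xi+\frac{\theta_{j-1}}{1+\theta_{j-1}}. \tag{4.7}$$

Then $\Lambda-W_j=(2+\theta_{j-1})/(1+\theta_{j-1})$, which gives (4.1). Also

$$\varepsilon_1=\xi,\qquad\varepsilon_{j+1}=\frac{\varepsilon_j}{(1+\theta_j)(1+\theta_{j-1})}>0. \tag{4.8}$$

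In particular, $w(h)=w(p)=1$ and $w(\alpha_1)=w(\beta_1)=\xi/2$.

Let $n=2N+2$ with $N\ge1$, and start with total mass $M_N=0$. After the forward pass, $h$ and $\alpha_N$ hold zero, so (4.4) holds with $g=h$. Perform the backward pass and then
$$(p,\alpha_1),\quad(h,p),\quad(\alpha_1,\beta_1).$$
After the first of these steps, each of the sets $\{h,\beta_1\}$ and $\{p,\alpha_1\}$ holds a single value. They have equal weights and opposite masses, so the last two steps leave zero everywhere. There are $4N+3=2n-1$ steps, and no pair occurs more than twice.

For $n=2N+3$, continue (4.7) one index further and add only the node $\beta_{N+1}$. Its initial mass is $-M_N$. After the forward pass, the set $\{h,\beta_{N+1}\}$ has mass and weight
$$\frac{M_N}{W_N}-M_N=-\frac{M_N}{\Lambda-W_{N+1}}\qquad\text{and}\qquad\frac{\Lambda-W_N}{\Lambda-W_{N+1}}.$$
The step $(h,\beta_{N+1})$ therefore gives both nodes the value (4.4). By (4.6), the step $(\alpha_N,\beta_{N+1})$ then sets these two nodes to zero. We finish as before, again with $2n-1$ steps in all.

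**Theorem 3.** *For every $n\ge4$, there are positive weights on $n$ nodes having an exact schedule of $2n-1$ steps, with repeated pairs allowed. No weights allow fewer than $2n-4$ steps.*

For example, $n=5$ and $\xi=1$ give weights proportional to $6,6,3,3,2$ on $h,p,\alpha_1,\beta_1,\beta_2$.

These schedules repeat pairs and contain triangles. To obtain a spatial price problem, we attach the chain to a cube of fixed size.

Let $N\ge2$, $W_N=17/16$ and $\Lambda=34+W_N$. Solve (4.1) downward:
$$W_{j-1}=\frac{\Lambda-W_j}{\Lambda-W_j-1}.$$
The right side exceeds $1$ and increases with $W_j$ on $[1,17/16]$. Since $W_{N-1}=34/33<W_N$, we have $1<W_0<\dots<W_N$. Also $w(\alpha_N)=W_N/W_{N-1}-1=1/32$. Put
$$\rho_1=W_0-1,\qquad\rho_2=W_1/W_0-1,\qquad\rho_3=W_N/W_1-1.$$
These numbers are positive, and $w(p)=\rho_1$ and $w(\beta_1)=\rho_1\rho_2$.

Add the $256$ nodes of $T=\mathbb F_2^5\times\mathbb F_2^3$, giving $(x,z)$ the weight $\rho_1^{z_1}\rho_2^{z_2}\rho_3^{z_3}$. The total weight of $T$ is $32W_N=34$. Call a binary vector even or odd according to its number of ones. The supply nodes are $h$, the $\beta_j$ and the even elements of $T$. All other nodes are demand nodes. Thus $m=\ell=N+129$.

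The cyclic shifts of $10000$, of $11100$ and of $11010$ form three disjoint bases of $\mathbb F_2^5$. Indeed, $1$, $1+X+X^2$ and $1+X+X^3$ are coprime to $X^5+1$, whose irreducible factors are $X+1$ and a polynomial of degree four. Choose distinct even vectors $a_1,a_2,a_3\in\mathbb F_2^5$. Let $B_k$ consist of the vectors $(x,000)$ with $x$ in the $k$-th basis, together with $(a_k,100)$, $(a_k,010)$ and $(a_k,001)$.

Then $B_1,B_2,B_3$ are disjoint bases of $T$ consisting of odd vectors. In each basis, the last three coordinates of $(x,z)$ are $z$. The weights are therefore products, and each basis defines a cube schedule of $1024$ steps.

Fix $s\in B_2$ with $z=000$, and let $A$ be the span of $B_2\setminus\{s\}$. Translation by $s$ preserves weights, so $A$ has weight $17$. For each $z$, it contains eight nodes of each side. Choose in $A$:

- two supply nodes $o,o'$ with $z=000$;
- a demand node $p'$ with $z=100$;
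- a supply node $\beta'$ with $z=110$.

The nodes $o',p',\beta'$ have the same weights and sides as $h,p,\beta_1$, respectively. Put $g=o+s$, a demand node of weight $1$ outside $A$. Starting with total mass zero, proceed as follows.

i) Run the cube schedule $B_1$ on $T$, and the forward pass on the chain. All nodes of $T$ now hold $\eta=-M_N/34$. By (4.3), $h$ and $\alpha_N$ hold $-32\eta$.

ii) Perform $(\alpha_N,o)$, which sets both nodes to zero. Since $g$ satisfies (4.4), perform the backward pass.

iii) Run the cube schedule $B_2\setminus\{s\}$ on $A$, with $h$ in place of $o'$. This takes $448$ steps. The participating nodes have weight $17$ and mass $15\eta-32\eta$, so they all receive $-\eta$.

iv) Perform $(h,o'+s)$, $(p',p'+s)$ and $(\beta',\beta'+s)$. In each pair, the weights are equal and the values are $-\eta$ and $\eta$. All six values become zero.

v) Run the cube schedule $B_3$ on $T$, with $p,\beta_1$ in place of $p',\beta'$. Every node that does not participate already holds zero. Hence the participating nodes have mass zero, and they all receive zero.

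The schedule is therefore exact, and every step joins opposite sides. We check that no pair is repeated. Pairs inside $T$ have their differences in the disjoint sets $B_1$, $B_2\setminus\{s\}$, $\{s\}$ and $B_3$, according to the stage. Pairs inside the chain are those of the two passes and possibly $(p,\beta_1)$, and these are distinct. Between the chain and $T$, the partners of $h$ are the distinct elements of $o'+B_2$, and the only other possible repetition is $(g,\beta_1)$. It does not occur in v), because the $z$-coordinates of $g$ and $\beta'$ differ in two places.

The number of steps is
$$1024+(2N+1)+2N+448+3+1024=4N+2500=2n+1984.$$
The realization given in Section 2 and Theorems 1 and 2 now yield the following.

**Theorem 4.** *For every even $n\ge262$, there is a problem satisfying $H_1$–$H_3$, with $m=\ell=n/2$, constant transportation costs and $2n+1984$ routes, on which O-D pair decomposition is quadratic for a suitable order. On the same problem, neither decomposition by origin nor decomposition by destination is superlinear.*

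## 5. SLOPE RATIOS

The slopes in Theorem 4 range over many orders of magnitude, and (2.8) shows that some spread is unavoidable. For $n\ge4$ and $\kappa\ge1$, consider the problems satisfying $H_1$–$H_3$ that have at least $n$ nodes and slope ratio at most $\kappa$. Let $Q(n,\kappa)$ be the least number of routes among those on which O-D pair decomposition is quadratic for some order. We shall show that (2.8) gives the true order of $Q(n,\kappa)$.

Fix an integer $\nu\ge1$, and take the chain (4.7) with $N=\nu$ and $2\nu+2$ nodes. The number $\theta_\nu$ is continuous in $\xi$ and lies between $\xi$ and $\nu\xi$. We can therefore choose $\xi$ so that $\theta_\nu=2^{-\nu-1}$. By (4.8),
$$\varepsilon_j\ge\frac{\theta_\nu}{\nu}(1+\theta_\nu)^{-2\nu}\ge\frac{\theta_\nu}{2\nu}.$$
The denominators in (4.2) are less than $3$. Hence all weights lie between $\theta_\nu/(6\nu)\ge32^{-\nu}$ and $1$.

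Let $F$ consist of four copies of this chain, so that $|F|=8\nu+8$. It has eight *heavy* nodes of weight $1$. Its other, *light*, nodes have total weight $2^{1-\nu}$. Average the four copies of each node by a cube schedule, and then apply the schedule of Theorem 3 to each chain. This gives an exact schedule $C$ on $F$, with at most $3|F|$ steps and no pair used more than twice.

Now place a copy of $F$ at each *site* $\gamma\in\mathbb F_2^\nu$. Only heavy nodes will move between sites, and they will bring to each site the mass that cancels its light nodes. Starting with total mass zero, proceed as follows.

i) Run $C$ at each site. The resulting values $y_\gamma$ satisfy $\sum_\gamma y_\gamma=0$. Split the heavy nodes at $\gamma$ into two quadruples $U^+_\gamma$ and $U^-_\gamma$.

ii) Run a cube schedule on the $2^{\nu+2}$ nodes of $\bigcup_\gamma U^-_\gamma$. They all receive zero.

iii) For $k=1,\dots,\nu$, regroup the heavy nodes simultaneously at all sites. Let $\gamma'$ differ from $\gamma$ only in coordinate $k$. For each sign, the new $U^\pm_\gamma$ keeps two nodes of the old $U^\pm_\gamma$, and receives one node from the old $U^+_{\gamma'}$ and one from the old $U^-_{\gamma'}$. Each old quadruple thus keeps two nodes and sends two away. Average each new quadruple by the cube schedule whose four edges join kept nodes to received nodes.

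After round $k$, the quadruple $U^\pm_\gamma$ holds

$$\tfrac12\,\bar y_\gamma^{(k)}\pm2^{-k-1}y_\gamma, \tag{5.1}$$

where $\bar y^{(k)}_\gamma$ is the mean of $y$ over the sites agreeing with $\gamma$ beyond coordinate $k$. Indeed, this holds for $k=0$. In each round the signed terms of the two received nodes cancel, which gives the induction step. For $k=\nu$, the first term of (5.1) is zero.

iv) Run a cube schedule on $\bigcup_\gamma U^+_\gamma$. These nodes all receive zero.

v) The quadruple $U^-_\gamma$ has mass $-2^{1-\nu}y_\gamma$, and the light nodes at $\gamma$ have mass $2^{1-\nu}y_\gamma$. Run $C$ at each site with its present heavy nodes. All values become zero.

This schedule is exact. Its number of steps for each site is at most
$$6|F|+4(\nu+2)+8\nu\le8|F|.$$
A step in round $k$ of iii) joins nodes whose original sites differ in coordinate $k$ and agree beyond it. Hence iii) repeats no pair, and the whole schedule uses each pair at most $2+1+1+1+2=7$ times.

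Next, let $J\ge\nu$, and consider $F\times\mathbb F_2^J$ with the weights of $F$. Cover the $J$ coordinates by $r=\lceil J/\nu\rceil$ groups of $\nu$ coordinates, which may overlap. For each group in turn, apply the preceding schedule for every fixed value of the other coordinates. This removes the dependence on $F$ and on that group, and creates no new dependence. The result is an exact schedule with at most $8r$ steps per node, using each pair at most $7r$ times.

To make it admissible, let $\sigma=1+\lceil\log_2 7r\rceil$, and choose distinct odd vectors $s_1,\dots,s_{7r}\in\mathbb F_2^\sigma$. Replace each node $v$ by copies $(v,x)$, $x\in\mathbb F_2^\sigma$, of the same weight. First average the copies of each node by a cube schedule. Then replace the $k$-th occurrence of a pair $(u,v)$ by the steps
$$\big((u,x),\,(v,x+s_k)\big),\qquad x\in\mathbb F_2^\sigma.$$
The copies of a node keep a common value, so the new schedule is exact. Its pairs are distinct, and the parity of $x$ gives a bipartition. It has weight ratio at most $32^\nu$, and it has

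$$n_J=(8\nu+8)2^{J+\sigma}\ \text{ nodes and at most }\ (8r+\sigma/2)\,n_J\ \text{ steps}. \tag{5.2}$$

Given $n$ and $\kappa$, take $\nu=\lfloor\frac15\log_2\min\{n,\kappa\}\rfloor$. If $\nu=0$, then $n<32$ or $\kappa<32$. In that case a cube with equal weights and $2^{\lceil\log_2n\rceil}$ nodes has $O(n+n\ln n/\ln2\kappa)$ steps.

If $\nu\ge1$, then $32^\nu\le\kappa$, and
$$n_\nu=128(\nu+1)2^\nu\le16\cdot32^\nu\le16n,\qquad n_{J+1}\le4n_J.$$
The least $J\ge\nu$ with $n_J\ge n$ therefore satisfies $n_J\le16n$. It follows that $J=O(\ln n)$ and $r=O(1+\ln n/\ln2\kappa)$. By (5.2), there are $O(nr)$ steps. Section 2 realizes the schedule as a problem with constant costs, and (2.8) supplies the matching lower bound.

**Theorem 5.** *Uniformly for $n\ge4$ and $\kappa\ge1$,*
$$Q(n,\kappa)=\Theta\!\left(n+\frac{n\ln n}{\ln2\kappa}\right).$$

For equal slopes, this is the order $n\ln n$ of [9]. A bounded slope ratio can save only a constant factor. Quadratic convergence with a bounded average number of routes per node requires a slope ratio that grows at least as a positive power of $n$, and any positive power suffices.

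Finally, the additive constants are not determined here. The bounds of Theorem 3 differ by three steps, and we have not tried to minimize the constant $1984$ in Theorem 4.
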